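# SHARP OVERSHOOT ESTIMATES FOR CONDITIONAL ϵ-SUBGRADIENT METHODS IN CONSTRAINED QUASI-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When its error $\epsilon$ does not vanish, the conditional $\epsilon$-subgradient method with diminishing stepsizes keeps returning to nearly $\epsilon$-optimal values, but between returns it may climb higher. We ask how high. Let $f:\mathbb R^n\to\mathbb R$ be continuous, coercive and quasi-convex, and satisfy the Hölder condition of order $p$ with modulus $L$. Let $\rho$ bound the distance of the $\epsilon$-optimal feasible points from the solution set. We prove that the overshoot $M=\limsup_k f(x_k)-f_*$ satisfies

$$\sum_{j\ge0}(M-j\epsilon)_+^{2/p}\le L^{2/p}\rho^2 .$$

The previously available estimate is the term $j=0$. The resulting bound $M^*$ is the exact worst case whenever $n\ge M^*/\epsilon$, and in every dimension the worst case is within a factor 10 of $\min\{M^*,n\epsilon\}$. For $L$-Lipschitz objectives with $L\rho\ge\epsilon$, the worst case has order $\min\{n\epsilon,\sqrt{L\rho\epsilon}\}$. All these statements hold with or without the normal vector in the search direction.

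2010 *Mathematics Subject Classification.* Primary 65K05, 90C26; Secondary 52A40.

*Key words and phrases.* Conditional subgradient method; ϵ-quasi-subgradient; overshoot; self-approaching sequence.

## 1. Introduction

Our subject is the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X,\end{array}\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is continuous, coercive and quasi-convex, and $X\subseteq\mathbb R^n$ is nonempty, closed and convex. We write $f_*$ for its optimal value and $X^*$ for its solution set.

Kiwiel [8] analyzed the projected subgradient method for quasi-convex problems, and Hu, Yang and Sim [6] treated inexact subgradients. For convex problems, Larsson, Patriksson and Strömberg [10, 11] added a normal vector of $X$ to the subgradient in order to reduce zig-zagging. Hu, Yu, Li and Yang [7] carried this idea over to (1.1). Their conditional $\epsilon$-subgradient method is

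$$x_{k+1}=P_X\big(x_k-v_k(g_k+\mu_k)\big),$$

where $g_k$ is a unit $\epsilon_k$-quasi-subgradient and $\mu_k$ is normal to $X$ at $x_k$. For diminishing stepsizes and $\limsup_k\epsilon_k=\epsilon$, it is proved in [7, Theorem 4.4], under the Hölder condition, that

$$\liminf_{k\to\infty}f(x_k)\le f_*+\epsilon,\qquad \limsup_{k\to\infty}\operatorname{dist}(x_k,X^*)\le\rho(\epsilon).\tag{1.2}$$

Here $\rho(\epsilon)$ is the largest distance from $X^*$ of an $\epsilon$-optimal feasible point. Related stability results can be found in [5, 6, 9, 12] and, for additive errors and semialgebraic objectives, in [2].

The two halves of (1.2) are of different strength. The second controls the whole tail of the sequence, and the first controls only a subsequence. This leaves open the size of the *overshoot*

$$M:=\limsup_{k\to\infty}f(x_k)-f_*,$$

which measures how much the objective values continue to zig-zag. It can exceed $\epsilon$.

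**Example 1.1.** Let $X=\mathbb R^2$, $f(s,t)=\max\{|s|,|t|\}$ and $\epsilon=1$. Where $f\le1$, every vector is an $\epsilon$-quasi-subgradient, so the iterates can travel from the origin to $(0.99,0.99)$. The vector $(-1,2)/\sqrt5$ is an $\epsilon$-quasi-subgradient wherever $2t-s\ge3(f(s,t)-1)$. This inequality is strict on the segment from $(0.99,0.99)$ to $(1.11,0.75)$. By Lemma 4.1 below, the excursion can be repeated forever with any diminishing stepsizes, which gives $M\ge1.11$.

Under the Hölder condition $f-f_*\le L\operatorname{dist}^p(\cdot,X^*)$, estimate (1.2) yields $M\le L\rho(\epsilon)^p$. We show that this is the first term of a series. Given $\epsilon,L,p,\rho>0$, let $M^*>0$ be the unique solution of

$$\sum_{j=0}^\infty(M^*-j\epsilon)_+^{2/p}=L^{2/p}\rho^2.\tag{1.3}$$

If $\rho(\epsilon)\le\rho$, then $M\le M^*$. This cannot be improved for any choice of the four parameters once $n\ge M^*/\epsilon$. In an arbitrary dimension, the worst overshoot lies between $\min\{M^*,n\epsilon\}$ and $\min\{M^*,10n\epsilon\}$.

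For instance, suppose that $p=2$ and that $f-f_*\ge\eta\operatorname{dist}^2(\cdot,X^*)$ on $X$. Then the bound $(L/\eta)\epsilon$ improves to $\sqrt{2L/\eta}\,\epsilon$.

We also treat objectives that are Hölder continuous on all of $\mathbb R^n$, with $p\le1$ and $L\rho^p\ge\epsilon$. For these the worst overshoot has order $\epsilon\min\{n,(L\rho^p/\epsilon)^{1/(p+1)}\}$. In each case "worst" refers to all problems in the class and all admissible selections of $g_k$.

The closest work known to us concerns the last iterate of the exact method for convex Lipschitz functions. With a constant stepsize, the dimension-free loss there is logarithmic [13]. Beretta, Cesari, Colomboni and Paudice [1] proved that the gap between the last and the best value is at most linear in the dimension. Like them, we study the last visits of the iterates to a family of levels. Their proof compares the iterates with midpoints of these visits, whose values are controlled by convexity, and this step is unavailable for quasi-convex functions.

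In our setting the last visits produce a *self-approaching sequence*. Conroy, Daneshvaramoli, Musco, Musco and Spalding-Jamieson [3] proved that such sequences have length $O(n)$, and our estimate $M\le10n\epsilon$ combines the ideas of [1] and [3]. The exact law (1.3) rests on two further facts. One is a Bessel-type inequality with constant one (Lemma 2.3). The other is that normal vectors do not raise the limiting speed of the iterates above one (Lemma 3.3).

Section 2 collects the definitions and the geometric lemmas. Section 3 states the method and proves the upper estimates. Section 4 constructs the matching examples.

## 2. Notations and preliminary results

We write $\mathbf B(y,s)$ for the closed Euclidean ball with center $y$ and radius $s$. The unit ball and unit sphere are $\mathbf B$ and $\mathbf S$, and $t_+=\max\{t,0\}$. The projection onto $X$ is $P_X$, and $N_X(x)=\{\mu:\langle\mu,y-x\rangle\le0\ \forall y\in X\}$. The assumptions on $f$ and $X$ stated after (1.1) are in force throughout. In particular, $X^*$ is nonempty, convex and compact.

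**Definition 2.1** ([6, 7])**.** For $\epsilon\ge0$, the $\epsilon$-quasi-subdifferential of $f$ at $x$ is

$$\partial^*_\epsilon f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)-\epsilon\}.$$

The function $f$ satisfies the *Hölder condition* of order $p>0$ with modulus $L>0$ if $f(x)-f_*\le L\operatorname{dist}^p(x,X^*)$ for all $x\in\mathbb R^n$.

By separation, $\partial_0^*f(x)$ contains a unit vector, and clearly $\partial_0^*f(x)\subseteq\partial_\epsilon^*f(x)$. If $g\in\partial^*_\epsilon f(x)\cap\mathbf S$, then testing the definition at $y+sg$ gives

$$f<f(x)-\epsilon\ \text{ on }\mathbf B(y,s)\quad\Longrightarrow\quad\langle g,x-y\rangle\ge s.\tag{2.1}$$

We measure the sublevel sets by an outer and an inner radius:

$$\begin{aligned}\rho(t)&:=\max\{\operatorname{dist}(x,X^*):x\in X,\ f(x)\le f_*+t\}&&(t\ge0),\\ r(t)&:=\min\{\operatorname{dist}(x,X^*):x\in\mathbb R^n,\ f(x)\ge f_*+t\}&&(t\in\mathbb R).\end{aligned}$$

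Both functions are nondecreasing, and $r(t)>0$ exactly when $t>0$. Passing to cluster points of the maximizers and minimizers shows that $\rho(\cdot)$ is right-continuous and $r(\cdot)$ is left-continuous. If $y\in X^*$ and $0\le s<r(t)$, then $f<f_*+t$ on $\mathbf B(y,s)$. The Hölder condition implies $r(t)\ge(t_+/L)^{1/p}$.

**Definition 2.2** (cf. [3])**.** A sequence $z_0,\dots,z_m$ in $\mathbb R^n$ is *self-approaching* if consecutive terms are distinct and

$$\|z_{j+1}-z_i\|\le\|z_j-z_i\|\quad\text{whenever }0\le i<j<m.$$

For any sequence with distinct consecutive terms, put $\ell_j:=\|z_{j+1}-z_j\|$, $e_j:=(z_{j+1}-z_j)/\ell_j$ and

$$h_j(y):=\frac{\|y-z_j\|^2-\|y-z_{j+1}\|^2}{2\ell_j}=\langle e_j,y-z_{j+1}\rangle+\frac{\ell_j}2 .$$

The affine function $h_j$ is the signed distance to the hyperplane bisecting the $j$-th step. The sequence is self-approaching exactly when $h_j(z_i)\ge0$ for all $i<j$.

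**Lemma 2.3.** *Let $z_0,\dots,z_m$ be self-approaching and $0\le i\le m$. If $h_j(y)\ge0$ for $i\le j<m$, then*

$$\sum_{j=i}^{m-1}h_j(y)^2\le\|y-z_i\|^2.$$

*Proof.* We use backward induction on $i$, the case $i=m$ being trivial. Let $i<m$ and set

$$a:=\langle e_i,y-z_{i+1}\rangle,\qquad\tau:=\frac{a_+}{\ell_i},\qquad y':=\frac{y+\tau z_i}{1+\tau}.$$

For $j>i$ we have $h_j(z_i)\ge0$, and so $(1+\tau)h_j(y')\ge h_j(y)\ge0$. Moreover,

$$(1+\tau)(y'-z_{i+1})=y-z_{i+1}-a_+e_i .$$

The induction hypothesis, applied at $y'$, therefore gives

$$\sum_{j>i}h_j(y)^2\le\|y-z_{i+1}-a_+e_i\|^2=\|y-z_{i+1}\|^2-a_+^2=\|y-z_i\|^2-2\ell_ih-a_+^2,$$

where $h:=h_i(y)=a+\ell_i/2\ge0$. It now suffices to show that $h(h-\ell_i)\le a_+^2$. If $a\ge0$, the left side equals $a^2-\ell_i^2/4$. If $a<0$, it is nonpositive. □

The linear bound in the next lemma is due to Conroy et al. [3, Theorem 1]. They obtain the better constant 8, also by showing that the steps are nearly orthogonal on average. We include a short derivation from Lemma 2.3 to keep the paper self-contained.

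**Lemma 2.4.** *If $z_0,\dots,z_m$ is self-approaching in $\mathbb R^n$, then $m<10n$.*

*Proof.* We may assume $m\ge1$. Let $0\le i\le m-2$ and $q_i:=\ell_{i+1}^2/\ell_i^2$. For $j\ge i+2$,

$$\ell_i\langle e_i,e_j\rangle=h_j(z_{i+1})-h_j(z_i)$$

is a difference of nonnegative numbers. Its square is therefore at most $h_j(z_{i+1})^2+h_j(z_i)^2$. Lemma 2.3 gives $\sum_{j>i}h_j(z_i)^2\le\ell_i^2$, and likewise for $i+1$. Bounding the term $j=i+1$ by one, we obtain

$$\sum_{j>i}\langle e_i,e_j\rangle^2\le2+q_i.$$

All terms after $z_i$ lie in $\mathbf B(z_i,\ell_i)$, so $\ell_j\le2\ell_i$ for $j>i$. Hence $q_i$, $q_{i+1}$ and $q_iq_{i+1}$ are at most 4. This forces $q_i+q_{i+1}\le5$: either one summand is at most 1, or $q_i+q_{i+1}\le1+q_iq_{i+1}$. Thus $\sum_iq_i\le5m/2$.

The Gram matrix $G$ of $e_0,\dots,e_{m-1}$ has rank at most $n$, and therefore

$$m^2=(\operatorname{tr}G)^2\le n\operatorname{tr}G^2\le n\big(m+4(m-1)+5m\big)<10nm.\qquad\square$$

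## 3. Conditional ϵ-subgradient method and overshoot analysis

We study the following scheme.

**Algorithm 3.1.** Fix $x_0\in X$, stepsizes $v_k>0$ and errors $\epsilon_k\ge0$. At iteration $k$, choose

$$g_k\in\partial^*_{\epsilon_k}f(x_k)\cap\mathbf S,\qquad\mu_k\in N_X(x_k)\cap\mathbf B,$$

and set $x_{k+1}:=P_X(x_k-v_k(g_k+\mu_k))$.

Taking a unit normal at each boundary point gives [7, Algorithm 4.1]. Taking $\mu_k\equiv0$ gives the ordinary projected method. In this section, $\{x_k\}$ is any sequence generated by Algorithm 3.1 with

$$v_k\to0,\qquad\sum_{k=0}^\infty v_k=\infty,\qquad\limsup_{k\to\infty}\epsilon_k\le\epsilon,\tag{3.1}$$

and $M$ is its overshoot. In the proofs we normalize $f_*=0$.

The projection is nonexpansive, $\|g_k+\mu_k\|\le2$, and $\langle\mu_k,x_k-y\rangle\ge0$ for $y\in X$. Hence $\|x_{k+1}-x_k\|\le2v_k$, and

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2v_k\langle g_k,x_k-y\rangle+4v_k^2\qquad(y\in X).\tag{3.2}$$

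We first recall the argument for (1.2), in a form that does not use the Hölder condition.

**Lemma 3.2.** *Both inequalities in* (1.2) *hold for every $\epsilon\ge0$ satisfying* (3.1). *In particular, $\{x_k\}$ is bounded.*

*Proof.* Fix $t>\epsilon$, $0<t'<t-\epsilon$ and $0<s<r(t')$. For large $k$ we have $\epsilon_k\le t-t'$ and $4v_k\le s$. If $f(x_k)>t$, then (2.1) and (3.2) with $y=P_{X^*}(x_k)$ give

$$\operatorname{dist}^2(x_{k+1},X^*)\le\operatorname{dist}^2(x_k,X^*)-sv_k.$$

If $f(x_k)\le t$, then $\operatorname{dist}(x_{k+1},X^*)\le\rho(t)+2v_k$. Since $\sum v_k=\infty$, the second case occurs infinitely often. It follows that $\liminf f(x_k)\le t$ and $\limsup\operatorname{dist}(x_k,X^*)\le\rho(t)$. Now let $t\downarrow\epsilon$. □

A single conditional step can have length $2v_k$, and using this bound would cost a factor 2 in our main estimate. The next lemma shows that the extra length does not accumulate.

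**Lemma 3.3.** *Let $a<b$, $v:=\max_{a\le k<b}v_k$ and $V:=\sum_{k=a}^{b-1}v_k$. Then*

$$\|x_b-x_a\|\le\sqrt v+(1+2\sqrt v)V.$$

*Proof.* Put $\alpha_a:=\sqrt v$ and $\alpha_{k+1}:=\alpha_k+(1+2\sqrt v)v_k$. Suppose that $\|x_k-x_a\|\le\alpha_k$. Since $v_k\le v\le\sqrt v\,\alpha_k$, inequality (3.2) with $y=x_a$ yields

$$\|x_{k+1}-x_a\|^2\le\alpha_k^2+2v_k\alpha_k+4v_k^2\le\alpha_k^2+2(1+2\sqrt v)v_k\alpha_k\le\alpha_{k+1}^2.$$

The assertion follows by induction. □

From now on $\epsilon>0$. The following lemma replaces an ascent of the iterates by finitely many cluster points.

**Lemma 3.4.** *Let $\epsilon<c_1<\dots<c_m<M$. Then $\{x_k\}$ has cluster points $z_1,\dots,z_m$ with $f(z_j)=f_*+c_j$ such that, for $1\le j<m$, $y\in X$ and $s\ge0$,*

$$f<f_*+c_j-\epsilon\ \text{ on }\mathbf B(y,s)\quad\Longrightarrow\quad h_j(y)\ge s.\tag{3.3}$$

*Proof.* Let $N\to\infty$ through indices with $f(x_N)>c_m$. By Lemma 3.2, $f(x_k)\le c_1$ infinitely often. So for large $N$ we may define

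$$k_j:=1+\max\{k<N:f(x_k)\le c_j\}.$$

Then $k_1\le\dots\le k_m\le N$ and $k_1\to\infty$. Also $f(x_k)>c_j$ for $k_j\le k\le N$.

Pass to a subsequence of the indices $N$ along which each $x_{k_j}$ converges to some $z_j$. Then $x_{k_j-1}\to z_j$ as well, so $f(z_j)=c_j$. In particular, $k_j<k_{j+1}$ for large $N$.

Let $j$, $y$ and $s$ satisfy the premise of (3.3). By compactness and continuity, we may enlarge $s$ slightly and so assume $s>0$. For large $N$ and all $k_j\le k<k_{j+1}$,

$$\max_{\mathbf B(y,s)}f<c_j-\epsilon_k<f(x_k)-\epsilon_k .$$

Let $v$ and $V$ be the maximum and the sum of the stepsizes over this range of $k$. Summing (3.2) and using (2.1), we get

$$\|x_{k_j}-y\|^2-\|x_{k_{j+1}}-y\|^2\ge(2s-4v)V.$$

As $N\to\infty$ we have $v\to0$, and Lemma 3.3 gives $\liminf V\ge\ell_j$. In the limit, $2\ell_jh_j(y)\ge2s\ell_j$. □

Our main estimate compares the inner radii at the levels $M,M-\epsilon,M-2\epsilon,\dots$ with the outer radius at the level $\epsilon$. It does not require the Hölder condition.

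**Theorem 3.5.** *Let $\{x_k\}$ be generated by Algorithm 3.1 under* (3.1)*, with $\epsilon>0$. Then:*

(i) $\displaystyle\sum_{j=0}^\infty r(M-j\epsilon)^2\le\rho(\epsilon)^2$;

(ii) $M\le10n\epsilon$.

*Proof.* Some cluster point $\bar x$ has $f(\bar x)=M$, and so $r(M)\le\operatorname{dist}(\bar x,X^*)\le\rho(\epsilon)$. This settles the case $M\le\epsilon$.

Suppose now that $m:=\lceil M/\epsilon\rceil\ge2$. Take $0<\delta<(M-(m-1)\epsilon)/m$ and define

$$c_m:=M-\delta,\qquad c_j:=M-2\delta-(m-1-j)(\epsilon+\delta)\quad(1\le j<m).$$

Then $c_1=M-(m-2)\epsilon-m\delta>\epsilon$. Let $z_1,\dots,z_m$ be given by Lemma 3.4, and put $z_0:=P_{X^*}(z_1)$. By Lemma 3.2, $\|z_0-z_1\|\le\rho(\epsilon)$.

For $0\le i<j<m$ we have $f(z_i)<c_j-\epsilon$. Thus (3.3) yields

$$h_j(z_i)\ge0,\qquad h_j(z_0)\ge r(c_j-\epsilon).\tag{3.4}$$

We append one auxiliary exact step. Choose $g\in\partial_0^*f(z_m)\cap\mathbf S$ and $\tau>0$, and let $z_{m+1}:=z_m-\tau g$. Then

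$$h_m(y)=\langle g,z_m-y\rangle-\tau/2.$$

The points $z_0,\dots,z_{m-1}$ lie in the open set $\{f<c_m\}$. By (2.1), $\langle g,z_m-z_i\rangle>0$ for $i<m$, and $\langle g,z_m-z_0\rangle\ge r(c_m)$. Together with (3.4), this shows that $z_0,\dots,z_{m+1}$ is self-approaching for all small $\tau$. Lemma 2.4 now gives $m+1<10n$, which proves (ii).

Apply Lemma 2.3 to this sequence with $i=1$ and $y=z_0$, and let $\tau\downarrow0$. We obtain

$$r(c_m)^2+\sum_{j=1}^{m-1}r(c_j-\epsilon)^2\le\rho(\epsilon)^2.$$

As $\delta\downarrow0$, we have $c_m\uparrow M$ and $c_j-\epsilon\uparrow M-(m-j)\epsilon$. Assertion (i) follows, because $r$ is left-continuous and $r(M-j\epsilon)=0$ for $j\ge m$. □

**Corollary 3.6.** *In the setting of Theorem 3.5, let $f$ satisfy the Hölder condition of order $p$ with modulus $L$. Let $\rho>0$ satisfy $\rho(\epsilon)\le\rho$. Then $M\le M^*$, where $M^*$ solves* (1.3)*. Moreover,*

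$$A-\epsilon\le M^*\le A,\qquad A:=\Big[\Big(1+\frac2p\Big)\epsilon L^{2/p}\rho^2\Big]^{\frac p{p+2}}.$$

*If also $f-f_*\ge\eta\operatorname{dist}^p(\cdot,X^*)$ on $X$ for some $\eta>0$, then*

$$M\le\Big(1+\frac2p\Big)^{\frac p{p+2}}\Big(\frac L\eta\Big)^{\frac2{p+2}}\epsilon.$$

*Proof.* The first assertion follows from Theorem 3.5(i) and $r(t)\ge(t_+/L)^{1/p}$. With $q=2/p$, comparison with an integral gives

$$\frac{t^{q+1}}{(q+1)\epsilon}\le\sum_{j\ge0}(t-j\epsilon)_+^q\le\frac{(t+\epsilon)^{q+1}}{(q+1)\epsilon}\qquad(t\ge0),$$

and this yields the bounds on $M^*$. For the last assertion, take $\rho=(\epsilon/\eta)^{1/p}$. □

The Hölder condition restricts $f$ only relative to $X^*$. If $f$ is Hölder continuous everywhere, each $z_i$ attracts the later steps at a definite rate, and the exponent improves.

**Theorem 3.7.** *In the setting of Theorem 3.5, suppose that $0<p\le1$ and*

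$$|f(x)-f(y)|\le L\|x-y\|^p\qquad(x,y\in\mathbb R^n).\tag{3.5}$$

*If $\rho(\epsilon)\le\rho$ and $\Lambda:=L\rho^p/\epsilon\ge1$, then $M\le20\Lambda^{1/(p+1)}\epsilon$.*

*Proof.* We may assume $M>2\epsilon$. Let $m$ be the largest integer with $2m\epsilon<M$. Apply Lemma 3.4 with $c_j=2j\epsilon$, and put $z_0:=P_{X^*}(z_1)$ and $\sigma:=(\epsilon/L)^{1/p}$. Then $\ell_0\le\rho$, and (3.5) gives $\ell_j\ge\sigma$ for all $j$.

Let $0\le i<j<m$ and $0\le s<(j-i)^{1/p}\sigma$. On $\mathbf B(z_i,s)$ we have $f<(i+j)\epsilon\le c_j-\epsilon$. Hence $h_j(z_i)\ge(j-i)^{1/p}\sigma$ by (3.3). Telescoping gives

$$\ell_i^2\ge\sum_{j=i+1}^{m-1}2\ell_jh_j(z_i)\ge2\sigma\sum_{j=i+1}^{m-1}(j-i)^{1/p}\ell_j.\tag{3.6}$$

Put $\beta:=\frac12\,3^{-1-2/p}$. We show by induction that

$$\ell_{m-k}\ge\beta k^{1+1/p}\sigma\qquad(1\le k\le m).$$

This is clear for $k=1$. For $k\ge2$, the interval $[k/3,2k/3]$ contains at least $k/4$ integers. So (3.6) and the induction hypothesis give

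$$\ell_{m-k}^2\ge2\beta\sigma^2\sum_{l=1}^{k-1}(k-l)^{1/p}l^{1+1/p}\ge2\beta\sigma^2\,\frac k4\Big(\frac k3\Big)^{1+2/p}=\beta^2\sigma^2k^{2+2/p}.$$

Taking $k=m$, we find $m^{p+1}\le\beta^{-p}\Lambda=9\cdot6^p\Lambda\le9^{p+1}\Lambda$. Thus $M\le2(m+1)\epsilon\le20\Lambda^{1/(p+1)}\epsilon$. □

## 4. Worst-case problems and sharpness analysis

We now show that the estimates of Section 3 are sharp in the senses stated in the introduction. Fix $\epsilon_k\equiv\epsilon>0$, arbitrary stepsizes satisfying (3.1), and an arbitrary rule for selecting $\mu_k$. Only the vectors $g_k$ are at our disposal. The first lemma reduces the task to finding a suitable curve.

**Lemma 4.1.** *Suppose that $X^*=\{0\}$. Let $\gamma:[0,T]\to\operatorname{int}X$ be a continuous, piecewise $C^1$ curve of unit speed with $\gamma(0)=0$, and let $\gamma'$ be its right derivative. Suppose that, for some $\delta>0$,*

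$$-\gamma'(s)\in\partial_\epsilon^*f(x)\quad\text{whenever }0\le s<T\text{ and }\|x-\gamma(s)\|\le\delta.$$

*Then, from any $x_0\in X$, the vectors $g_k$ can be selected so that $\gamma(T)$ is a cluster point of $\{x_k\}$.*

*Proof.* Let $0<\zeta\le\delta$ be so small that $\mathbf B(\gamma(s),\zeta)\subseteq\operatorname{int}X$ for all $s$. Since $\gamma'$ is piecewise continuous, there is $\bar v\in(0,\zeta]$ with the following property. For every $s\le T$, each left Riemann sum of $\gamma'$ over $[0,s]$ with mesh at most $\bar v$ is within $\zeta/2$ of $\gamma(s)$.

Starting from any current iterate, first select $g_k\in\partial_0^*f(x_k)\cap\mathbf S$. If this were continued forever, Lemma 3.2 with error zero would give $x_k\to0$. We therefore reach an index $a$ with $\|x_a\|\le\zeta/2$ and $v_k\le\bar v$ for all $k\ge a$.

Now put $s_k:=v_a+\dots+v_{k-1}$, and select $g_k:=-\gamma'(s_k)$ as long as $s_{k+1}\le T$. By induction,

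$$x_k=x_a+\sum_{l=a}^{k-1}v_l\gamma'(s_l)\in\mathbf B(\gamma(s_k),\zeta).$$

Indeed, this inclusion makes $g_k$ admissible and forces $\mu_k=0$. The next Riemann sum gives a point of $\operatorname{int}X$, so the projection is inactive.

This phase ends after finitely many steps, within distance $2\zeta$ of $\gamma(T)$. Repeat the two phases with $\zeta\downarrow0$. □

We use two tests for admissibility, both immediate from Definition 2.1.

(a) If $f\ge0$ on $\mathbb R^n$ and $f(x)\le\epsilon$, then $\partial_\epsilon^*f(x)=\mathbb R^n$.

(b) Let $\phi\le f$ be a nondecreasing function of $\langle g,\cdot\rangle$. If $f(x)-\phi(x)\le\epsilon$, then $g\in\partial^*_\epsilon f(x)$.

The next construction is a maximum of truncated affine functions, each of which is raised by descent on the preceding one. Maxima of affine functions are used in this manner for convex last-iterate lower bounds in [1, 4].

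**Theorem 4.2.** *Let $\epsilon,L,p,\rho>0$, and let $M^*$ solve* (1.3)*. Let $W$ be the supremum of the overshoot over all selections of $g_k$ and all problems* (1.1) *in $\mathbb R^n$ that satisfy $\rho(\epsilon)\le\rho$ and the Hölder condition of order $p$ with modulus $L$. Then*

$$\min\{M^*,n\epsilon\}\le W\le\min\{M^*,10n\epsilon\}.$$

*In particular, $W=M^*$ whenever $n\ge M^*/\epsilon$.*

*Proof.* The upper bound follows from Theorem 3.5(ii) and Corollary 3.6. For the lower bound, fix $0<M_0<\min\{M^*,n\epsilon\}$ and put $m:=\lfloor M_0/\epsilon\rfloor+1\le n$.

*Step 1: the problem.* For $\epsilon'\in[M_0/m,\epsilon)$, define

$$t_j:=M_0-(m-j)\epsilon',\qquad a_j:=(t_j/L)^{1/p}\qquad(1\le j\le m).$$

Then $0<t_1\le\epsilon'$. Since $M_0<M^*$, we can choose $\epsilon'$ close to $\epsilon$, and then $\lambda\in(0,\frac12)$, so that

$$\sum_{j=1}^ma_j^2<(1-2\lambda)\rho^2.$$

Let $G$ be the $m\times m$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\lambda$. Its eigenvalues are at least $1-2\lambda$. It is therefore the Gram matrix of independent unit vectors $u_1,\dots,u_m\in\mathbb R^n$. Let $z$ be the point of their span with $\langle u_j,z\rangle=a_j$ for all $j$. Then $\|z\|^2=a^\top G^{-1}a<\rho^2$.

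Let $X:=\mathbf B(0,\rho)$ and $\eta:=\min\{L,\epsilon/\rho^p\}$. For a large number $K$, set

$$\psi_j(x):=K^j\langle u_j,x-z\rangle,\qquad\phi_j:=\min\{\psi_j,t_j\},$$

$$f:=\max\{\eta\|\cdot\|^p,\phi_1,\dots,\phi_m\},\qquad F:=\max\{\eta\|\cdot\|^p,\psi_1,\dots,\psi_m\}\ge f.$$

The function $f$ is continuous, coercive and quasi-convex. If $\phi_j(x)>0$, then $\|x\|\ge\langle u_j,x\rangle>a_j$, and so $\phi_j(x)\le t_j\le L\|x\|^p$. Thus

$$\eta\|x\|^p\le f(x)\le L\|x\|^p.$$

Consequently $X^*=\{0\}$, $f_*=0$, the Hölder condition holds, and $\rho(\epsilon)\le\rho$.

*Step 2: the curve.* Let $w_1$ be the point in the span of the $u_j$ with $\psi_1(w_1)=t_1$ and $\psi_j(w_1)=0$ for $j\ge2$. Put

$$w_{j+1}:=w_j-\frac{t_{j+1}}{\lambda K^{j+1}}\,u_j\qquad(1\le j<m).$$

As $K\to\infty$, every $w_j$ tends to $z$. For large $K$, the polygon with vertices $0,w_1,\dots,w_m$ therefore lies in $\operatorname{int}X$, where $\eta\|x\|^p<\epsilon$.

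Along $[w_j,w_{j+1}]$, the function $\psi_{j+1}$ increases by $t_{j+1}$ and $\psi_j$ decreases by $t_{j+1}/(\lambda K)$. If $j\ge2$, then $\psi_{j-1}$ increases by $t_{j+1}/K^2$. The other functions $\psi_i$ are constant. On this segment we thus have

$$\psi_i=t_i+O(1/K)\ \ (i\le j),\qquad0\le\psi_{j+1}\le t_{j+1},\qquad\psi_i=0\ \ (i>j+1).$$

Recall that $t_j>0$ and $t_{j+1}-t_j=\epsilon'<\epsilon$. For large $K$ it follows that $F-\phi_j<\epsilon$ on the segment, and hence on a neighborhood of it. By (b), $u_j\in\partial_\epsilon^*f(x)$ throughout that neighborhood.

On $[0,w_1]$, every $\psi_j$ is at most $t_1<\epsilon$, because this is true at both endpoints. So $F<\epsilon$ near $[0,w_1]$, and (a) applies there.

Lemma 4.1 now provides a sequence with cluster point $w_m$. Since $f(w_m)\ge\phi_m(w_m)=M_0$, we conclude that $W\ge M_0$. □

The polygon above uses steps of very different lengths and very steep functions. Under (3.5) we use a slowly contracting spiral instead.

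**Theorem 4.3.** *Let $0<p\le1$, $\epsilon,L,\rho>0$ and $\Lambda:=L\rho^p/\epsilon\ge1$. Put $N:=\min\{n,\Lambda^{1/(p+1)}\}$. Let $W_c$ be the supremum of the overshoot over all selections of $g_k$ and all problems* (1.1) *in $\mathbb R^n$ that satisfy* (3.5) *and $\rho(\epsilon)\le\rho$. Then*

$$\frac{N\epsilon}{12}\le W_c\le20N\epsilon.$$

*Proof.* The upper bound follows from Theorems 3.5(ii) and 3.7. For the lower bound, take $X=\mathbb R^n$ and $\eta:=\epsilon/\rho^p\le L$.

If $N<2$, let $f=\eta\|\cdot\|^p$. Apply (a) and Lemma 4.1 to a segment from $0$ to a point where $f=\epsilon/2$. This gives $W_c\ge\epsilon/2\ge N\epsilon/12$.

Suppose that $N\ge2$, and put $m:=\lfloor N/2\rfloor$. Then $m\ge N/4$, $m\le n-1$ and $m^{p+1}\le\Lambda/2$. Choose orthonormal vectors $b_0,\dots,b_m$. For integers $0\le j<m$ and $t\in[j,j+1]$, define

$$\Gamma(t):=R(t)\Big(\cos\frac{\pi(t-j)}2\,b_j+\sin\frac{\pi(t-j)}2\,b_{j+1}\Big),\qquad R(t):=\frac\rho3\Big(2-\frac tm\Big).$$

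For $0\le t<m$, let $g(t):=-\Gamma'(t)/\|\Gamma'(t)\|$, using right derivatives. We have $|R'|=\rho/(3m)\le R$, so $\|\Gamma'\|^2=(R')^2+\pi^2R^2/4\le4R^2$. Therefore

$$\langle g(t),\Gamma(t)\rangle=\frac{R(t)\,|R'(t)|}{\|\Gamma'(t)\|}\ge\frac\rho{6m}.\tag{4.1}$$

Now set

$$\phi_t(x):=\min\Big\{\frac{\epsilon t}3,\ L\langle g(t),x\rangle_+^p\Big\},\qquad f:=\max\Big\{\eta\|\cdot\|^p,\ \sup_{0\le t<m}\phi_t\Big\}.$$

Each function in this maximum is quasi-convex and satisfies (3.5), so the same is true of $f$. Moreover, $f$ is coercive, $X^*=\{0\}$, $f_*=0$ and $\rho(\epsilon)\le\rho$.

The inequality $m^{p+1}\le\Lambda/2$ implies $L(\rho/(6m))^p\ge m\epsilon/3$. By (4.1), $\phi_t(\Gamma(t))=\epsilon t/3$. If $t'\ge t+2$, then $g(t')$ is orthogonal to $\Gamma(t)$, so $\phi_{t'}(\Gamma(t))=0$. If $t'<t+2$, then $\phi_{t'}\le\epsilon(t+2)/3$. Since also $\|\Gamma(t)\|\le2\rho/3$, we obtain

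$$f(\Gamma(t))-\phi_t(\Gamma(t))\le(2/3)^p\epsilon<\epsilon .$$

On the segment $[0,\Gamma(0)]$, all $\phi_{t'}$ with $t'\ge1$ vanish, so $f\le(2/3)^p\epsilon$ there.

The functions $f$ and $\phi_t$ share the modulus of continuity (3.5). Tests (a) and (b) therefore apply in balls of one fixed radius along the curve formed by $[0,\Gamma(0)]$ followed by $\Gamma$. Parametrize this curve by arc length. By Lemma 4.1 and the continuity of $f$,

$$W_c\ge f(\Gamma(m))\ge m\epsilon/3\ge N\epsilon/12.\qquad\square$$

**Remark 4.4.** (i) If $L\rho^p\ge\epsilon$, the example in Theorem 4.2 also works with $X=\mathbb R^n$, and it satisfies $f\ge\eta\|\cdot\|^p$ with $\eta=\epsilon/\rho^p$. So for $\eta\le L$ and large $n$, the last estimate of Corollary 3.6 is sharp up to an additive term $\epsilon$.

(ii) Step 2 of that proof applies equally to $F$, which is convex and Lipschitz when $p=1$. Taking $\rho$ large shows that overshoots arbitrarily close to $n\epsilon$ occur even for convex objectives. The supremum of $M/\epsilon$ over all problems (1.1) in $\mathbb R^n$ thus lies between $n$ and $10n$. We have not determined its exact value.

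(iii) The upper estimates hold for every selection of $\mu_k$, and the lower estimates hold for every rule for selecting it. In particular, when $n\ge M^*/\epsilon$, the conditional method of [7] and the ordinary projected method have exactly the same worst overshoot $M^*$.
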